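# Counting Wage Distributions in a Closed Economy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Simple Closed Model (SCM) of Deshpande and Sohoni, labor classes with linear utilities make goods with a fixed-coefficient technology and spend their wages on them. This paper asks how many equilibria one such economy can have. For $m$ classes, $m$ goods and data in general position, we show that the largest number of equilibria in which every class earns a wage is exactly the central Delannoy number $D_{m-1}$, that is, $3,13,63,321,\dots$ for $m=2,3,4,5,\dots$. These equilibria have the same production and different wages. The maximum is attained on an open set around an explicit *ring economy*, whose equilibria are indexed by the faces of the cyclohedron. Exactly $\binom{2m-2}{m-1}$ equilibria of the ring economy attract the tatonnement of the model. For $m\ge2$ classes and $n\ge2$ goods in general position, with zero wages allowed, we determine the largest number of equilibria up to a factor exponential in $\min(m,n)$.

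## 1 Introduction

Differences in wages are usually explained by technology, by the supply of skills, or by tastes. Deshpande and Sohoni [5] bring the three together in the *SCM model*. A technology matrix $T$ and a labor vector $Y$ turn prices into production and wages. A Fisher market with utility matrix $U$ turns production and wages back into prices. In their *consumer choice game*, each class reports its row of $U$, and the resulting equilibrium determines the payoffs.

They remark that several equilibria may lie over one $U$, each giving a sheet of the payoff correspondence. This paper asks how many sheets there can be. The question is sharpest when there are as many goods as classes and every class earns a wage, as in the soap market of [5]. Production is then fixed by $T$ and $Y$. How many wage distributions can be consistent with the same people making the same goods under the same tastes?

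For $m$ classes and data in general position, the answer is

$$D_{m-1}=\sum_{r=0}^{m-1}d_{m,r},\qquad d_{m,r}=\binom{m-1}{r}\binom{m-1+r}{r},$$

which has order $(3+2\sqrt2)^m/\sqrt m$. The upper bound counts the market structures that a utility matrix permits. The main step is to construct an economy in which all of these structures are equilibria at once.

Debreu [4] proved that smooth exchange economies generically have finitely many equilibria. Gale [11] showed that equilibrium utilities are unique in the linear exchange model, which is the SCM with identity technology. Kehoe [13] showed that production can create three equilibria even with Cobb–Douglas consumers. Toda and Walsh [20] survey the later work on uniqueness.

Extremal counts have been studied mostly for games. McKelvey and McLennan [15] found the largest number of regular totally mixed Nash equilibria. Bounds for all equilibria of bimatrix games appear in [12, 14, 21]. Leontief economies encode these games [3], so an SCM in which each class wants only one good can have exponentially many equilibria. Those equilibria differ in which classes earn nothing, and in the nondegenerate case at most one pays every class. For the division of chores, Bogomolnaia et al. [1] give exponential lower bounds and exact counts for two agents or two items, and Brânzei and Sandomirskiy [2] obtain upper bounds by enumerating consumption graphs. We know of no earlier exact count for production economies with an arbitrary number of classes.

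The combinatorial tools come from polytope theory. Market structures are the bounded cells of a tropical polytope, whose generic number was found by Develin and Sturmfels [7]. The same numbers count the faces of the cyclohedron [19], and Ehrenborg, Hetyei and Readdy [8] represent these faces by arcs on a circle. We use exponentially growing facet bounds, as in Devadoss's realization of graph associahedra [6]. Lemma 4.1 says that our realization is perfectly centered, in the sense of Fukuda and Weibel [10], for an inner product that a labor technology can supply.

Section 2 recalls the model. Section 3 proves the upper bound, and Section 4 attains it. Section 5 examines inequality and stability in the ring economy. Section 6 treats arbitrary numbers of classes and goods, with proofs in Appendix A. Section 7 concludes.

## 2 The SCM model

### 2.1 Notation and assumptions

- There are $m$ labor classes, indexed by $i$, and $n$ goods, indexed by $j$. Class $i$ supplies $Y_i>0$ units of labor.
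- A unit of good $j$ needs $T_{ij}\ge0$ units of labor $i$. No column of $T$ is zero.
- A unit of good $j$ gives class $i$ the utility $u_{ij}>0$.
- The economy $(T,Y,U)$ is in *general position* if its $2mn+m$ entries are algebraically independent over $\mathbb Q$. This is the standing assumption of [5]. It holds almost everywhere and implies $T>0$.

Prices $p$ and wages $w$ are row vectors, and production $q$ is a column vector. Class $i$ has income $W_i=w_iY_i$ and consumes $x_{ij}$ units of good $j$. Its *bang per buck* is $bb_i=\max_j u_{ij}/p_j$.

### 2.2 Equilibrium

**Definition 2.1.** A nonnegative tuple $(p,q,w,X)$ with $p>0$ is an *equilibrium* if it satisfies:

1. *Production:* $Tq\le Y$, $wT\ge p$ and $pq=wY$.
2. *Consumption:* $\sum_i x_{ij}=q_j$ and $\sum_j p_jx_{ij}=W_i$, and $x_{ij}>0$ only if $u_{ij}/p_j=bb_i$.

It is *full* if $w_i>0$ for every $i$.

The first condition says that $q$ maximizes revenue and $w$ solves the dual program. So every earning class is fully employed, and every produced good sells at cost. Raising the price of an unproduced good to its cost preserves both conditions. We therefore always take $p=wT$, and we count equilibria up to a common scaling of $p$ and $w$.

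The second condition describes a linear Fisher market. For positive budgets, supplies and utilities, such a market has an equilibrium, and its prices are unique [9].

### 2.3 Combinatorial data

An equilibrium has an *earning set* $I=\{i:w_i>0\}$ and a *Fisher graph* $F=\{(i,j):x_{ij}>0\}$. Any positive price vector has a *tight graph*

$$G(p)=\{(i,j):u_{ij}/p_j=bb_i\}.$$

Both are bipartite graphs on the classes and goods. We call $G(p)$ *spanning* if every good lies on an edge; every class always does. In general position these graphs are forests, because a cycle would give a multiplicative relation among the $u_{ij}$.

**Lemma 2.2.** *An economy in general position has finitely many equilibria. In each of them:*

*(a) $(Tq)_i<Y_i$ for $i\notin I$;*

*(b) for $i\in I$, the pair $(i,j)$ lies in $G(p)$ if and only if it lies in $F$.*

*Proof.* Normalize $\sum_i w_i=1$ and put $\beta_i=1/bb_i$. Let $K$ be the field generated over $\mathbb Q$ by the $2mn+m$ numbers

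$$T_{ij},\qquad Y_i\ (i\notin I),\qquad \beta_i\ (i\in I),\qquad u_{ij}\ ((i,j)\notin F),\qquad x_{ij}\ ((i,j)\in F).$$

For $i\in I$ we have $Y_i=(Tq)_i\in K$. The matrix

$$M_{ki}=\frac1{Y_k}\sum_jT_{kj}x_{ij}\qquad(k,i\in I)\tag{1}$$

is positive, and its rows sum to one. The budget equations say that $(W_i)_{i\in I}$ is a stationary vector of $M$. Such a vector is unique up to scale, so $w$ lies in the field generated by $T$ and $X$. Finally, $u_{ij}=(wT)_j/\beta_i\in K$ for $(i,j)\in F$.

Thus $K$ contains all $2mn+m$ independent data. Its generators are therefore algebraically independent, and $K$ is algebraic over the field of the data. A failure of (a) or (b) would express one generator through the others, so both hold. Since their coordinates are algebraic over the data, the equilibria form a countable set. This set is semialgebraic, hence finite. ∎

## 3 An Upper Bound on Full Equilibria

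In this section $n=m$. For generic $U$ the next count is due to Develin and Sturmfels [7]. We give a direct proof that covers every $U$.

**Proposition 3.1.** *For $0\le r\le m-1$, a positive $m\times m$ matrix $U$ has at most $d_{m,r}$ spanning tight graphs with $m-r$ components.*

*Proof.* Order the real $m\times m$ matrices $Z$ by $\sum z_{ij}\log u_{ij}$, breaking ties lexicographically. Call a nonnegative matrix *optimal* if it is the greatest nonnegative matrix with its row and column sums. An optimal matrix is a vertex of a transportation polytope. Its support is therefore a forest, and it is integral when its margins are.

A matrix fails to be optimal exactly when some matrix that exceeds $0$ in this order has zero margins and is nonnegative outside its support. So optimality depends only on the support.

Let $a_r$ count the optimal supports that meet every row and column and have $m+r$ edges, or equivalently $m-r$ components. Count the optimal integer matrices with positive margins and total $s+1$, first by margins and then by supports. For all $s\ge0$ this gives

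$$\binom{s}{m-1}^2=\sum_{r=0}^{m-1}a_r\binom{s}{m-1+r}.$$

The same identity holds with $d_{m,r}$ in place of $a_r$: sort the ordered pairs of $(m-1)$-subsets of an $s$-set by their union. The binomial polynomials are linearly independent, so $a_r=d_{m,r}$.

Now let $G=G(p)$ be spanning. Choose a nonnegative $Z_0$ with support $G$ whose nonzero entries are linearly independent over $\mathbb Q$. Let $H$ be the support of the optimal matrix with the same margins. We have $\log u_{ij}\le\log bb_i+\log p_j$, with equality exactly on $G$. Hence $H\subseteq G$.

In each component of $H$, the row margins and the column margins have equal totals. So the entries of $Z_0$ on the edges leaving that component have signed sum zero. By independence there are no such edges, and $G$ and $H$ have the same components.

Within a component, $H$ determines the numbers $p_j$ and $1/bb_i$ up to a common factor, and hence determines which pairs are tight. Thus $G\mapsto H$ is injective and preserves the number of components. ∎

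**Proposition 3.2.** *If $T$ is invertible and $T^{-1}Y>0$, the normalized wage vectors of full equilibria form a union of at most $D_{m-1}$ convex sets. Any $m\times m$ economy in general position has at most $d_{m,r}$ full equilibria whose Fisher forest has $m-r$ components.*

*Proof.* A full equilibrium has $q=T^{-1}Y$. If this vector is positive, the tight graph is spanning. Fix that graph $G$ and use the spending variables $a_{ij}=p_jx_{ij}$. The equilibrium conditions become

$$w>0,\quad \sum_iw_i=1,\quad G(wT)=G,\quad \sum_ja_{ij}=w_iY_i,\quad \sum_ia_{ij}=(wT)_jq_j,$$

with $a\ge0$ supported on $G$. These are linear equations and inequalities in $(w,a)$, so their solution set is convex. Proposition 3.1 gives the first claim.

In general position $T$ is invertible and $T^{-1}Y$ has no zero entry. If it has a negative entry, there is no full equilibrium. Otherwise Lemma 2.2 shows that each convex set has at most one point, and that the Fisher forest of this point is $G$. ∎

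## 4 The Ring Economy

Fix $m\ge2$ and index both classes and goods by $\mathbb Z_m$. Let $e_i$ be the unit vectors, and let $L$ be the Laplacian of the cycle:

$$(Ly)_i=2y_i-y_{i-1}-y_{i+1}.$$

In every equilibrium below, class $i$ buys good $i$. The equilibria differ in the additional purchases.

### 4.1 Nested families of arcs

For $i\ne j$, the *arc* $[i,j)$ is the set $\{i,i+1,\dots,j-1\}$. It *starts* at $i$ and *ends* at $j$, and it will stand for a purchase of good $j$ by class $i$. Two arcs are *compatible* if one contains the other, or if they are disjoint and neither starts where the other ends. A *nested family* is a set of pairwise compatible arcs, possibly empty.

Nested families index the nonempty faces of the $(m-1)$-dimensional cyclohedron. Exactly $d_{m,r}$ of them have $r$ arcs [19, Proposition 1]; see [8, Proposition 5.4] for the description by arcs.

Neither of $[i,j)$ and $[j,l)$ contains the other. Hence no index is both a start and an end in a nested family.

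Put $R=m+2$ and $\kappa=R^m/m$. For an arc $A$, put

$$c_A=\kappa|A|-R^{|A|}>0.$$

**Lemma 4.1.** *For every nested family $\mathcal N$, the system*

$$y_0=0,\qquad y_i-y_j=c_{[i,j)}\quad([i,j)\in\mathcal N),\qquad Ly=\sum_{[i,j)\in\mathcal N}\phi_{[i,j)}(e_i-e_j)\tag{2}$$

*has a unique solution $(y,\phi)$. It satisfies $\phi_A>0$ for $A\in\mathcal N$, and $y_i-y_j<c_{[i,j)}$ for $[i,j)\notin\mathcal N$.*

*Proof.* Substitute $t_k=\kappa+y_{k+1}-y_k$ and write $t(A)=\sum_{k\in A}t_k$. The vectors $y$ with $y_0=0$ correspond bijectively to the vectors $t$ with $t(\mathbb Z_m)=R^m$. For $A=[i,j)$,

$$c_A-(y_i-y_j)=t(A)-R^{|A|}.\tag{3}$$

Let $\Phi_k$ be the sum of $\phi_A$ over the arcs of $\mathcal N$ that contain $k$. Coordinate $k$ of the last equation in (2) reads $t_{k-1}-t_k=\Phi_k-\Phi_{k-1}$. So that equation says that $t+\Phi$ is constant.

Inclusion makes $\mathcal N\cup\{\mathbb Z_m\}$ a rooted tree. For a node $A$, let $A^\circ$ be $A$ with its children removed. The children are disjoint and nonadjacent, so any connected subset of the cycle that they cover lies in one of them. In particular, $A^\circ\ne\emptyset$.

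The sets $A^\circ$ partition $\mathbb Z_m$, and $\Phi$ is constant on each. Hence (2) holds if and only if $t$ takes on each $A^\circ$ the value

$$\tau_A=\frac{1}{|A^\circ|}\Big(R^{|A|}-\sum_{B\text{ child of }A}R^{|B|}\Big)$$

and $\phi_B=\tau_A-\tau_B$ whenever $B$ is a child of $A$. This proves existence and uniqueness.

The children of $A$ have total size at most $|A|-1$, and $R^a+R^b\le R^{a+b}$ for $a,b\ge1$. Therefore

$$R^{|A|-1}<\frac{R-1}{m}\,R^{|A|-1}\le\tau_A\le R^{|A|}.$$

For a child $B$ of $A$ this gives $\tau_B\le R^{|A|-1}<\tau_A$, so $\phi_B>0$.

Finally, let $B$ be an arc outside $\mathcal N$, and let $A$ be the smallest node containing it. Then $|B|<|A|$. Since $B$ lies in no child of $A$, it meets $A^\circ$. All $t_k$ are positive, so $t(B)\ge\tau_A>R^{|B|}$. By (3), this is the required strict inequality. ∎

### 4.2 The economy and its equilibria

For $\lambda,\delta>0$, define the *ring economy* by

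$$T=(\mathrm{Id}+\lambda L)^{-1},\qquad Y=\mathbf 1,\qquad u_{ii}=1,\qquad u_{ij}=1-\delta c_{[i,j)}\quad(i\ne j).$$

If $S$ is the cyclic shift, then $\mathrm{Id}+\lambda L=(1+2\lambda)\mathrm{Id}-\lambda(S+S^{-1})$. The Neumann series shows that every entry of $T$ is positive. Also $T^{-1}Y=\mathbf 1$, and the wages corresponding to prices $p$ are

$$w=p+\lambda Lp.\tag{4}$$

We first choose $\delta$. In (2), replace $c_{[i,j)}$ by $c_{[i,j)}(1+\delta y_i)$, and call the result $(2_\delta)$. Both sides of its last equation have coordinate sum zero. After one coordinate is dropped, it is a square linear system, and it is nonsingular at $\delta=0$ by Lemma 4.1.

Fix $\delta$ so small that $U>0$ and that, for every $\mathcal N$, the system $(2_\delta)$ is nonsingular and its solution satisfies

$$\phi>0,\qquad \mathbf 1+\delta y>0,\qquad y_i-y_j<c_{[i,j)}(1+\delta y_i)\quad([i,j)\notin\mathcal N).$$

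Put $p^{\mathcal N}=\mathbf 1+\delta y$. For $i\neq j$,

$$p^{\mathcal N}_j-u_{ij}p^{\mathcal N}_i=\delta\big(c_{[i,j)}(1+\delta y_i)-y_i+y_j\big).$$

So the tight graph of $p^{\mathcal N}$ is

$$F_{\mathcal N}=\{(i,i):i\in\mathbb Z_m\}\cup\{(i,j):[i,j)\in\mathcal N\}.$$

The uniqueness of $\phi$ shows that the vectors $e_i-e_j$ of the arcs of $\mathcal N$ are independent. Hence $F_{\mathcal N}$ is a forest with $m-|\mathcal N|$ components.

Next, let $\lambda^*$ be the supremum of those $\lambda$ for which $p^{\mathcal N}+\lambda Lp^{\mathcal N}>0$ for every $\mathcal N$. It is positive. It is finite because, for nonempty $\mathcal N$, the vector $Lp^{\mathcal N}$ is nonzero and sums to zero. Fix any $\lambda\in(0,\lambda^*)$.

**Proposition 4.2.** *In every economy sufficiently close to the ring economy, each $F_{\mathcal N}$ is the tight graph of exactly one full equilibrium. It is also the Fisher graph of that equilibrium.*

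*Proof.* For nearby data, put $q=T^{-1}Y>0$ and $W_i(p)=Y_i(pT^{-1})_i$. Scale a full equilibrium with tight graph $F_{\mathcal N}$ so that $p_0=1$. Its prices and its spending $a_{ij}$ on the arcs satisfy

$$p_0=1,\qquad u_{ij}p_i=u_{ii}p_j\quad([i,j)\in\mathcal N),\qquad \big(W_i(p)-p_iq_i\big)_i=\sum_{[i,j)\in\mathcal N}a_{ij}(e_i-e_j).\tag{5}$$

Again one coordinate of the last equation is redundant. The remaining spending is

$$a_{ii}=W_i(p)-\sum_{j\ne i}a_{ij}=p_iq_i-\sum_{k\ne i}a_{ki}.$$

Conversely, a solution of (5) gives the required equilibrium if its prices, wages and spending on $F_{\mathcal N}$ are positive and all other pairs have strictly smaller bang per buck.

In the ring economy, the substitution $p=\mathbf 1+\delta y$, $a_{ij}=\lambda\delta\phi_{[i,j)}$ turns (5) into $(2_\delta)$. So (5) is nonsingular, its prices are $p^{\mathcal N}$, and its spending on arcs is positive. The wages are positive because $\lambda<\lambda^*$. No index is both a start and an end, so each $a_{ii}$ equals $w_i$ or $p_i$ and is positive.

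Nonsingularity and these finitely many strict inequalities persist under small changes of $(T,Y,U)$. ∎

**Proposition 4.3.** *The economies of Proposition 4.2 have no other equilibria, full or otherwise.*

*Proof.* The $D_{m-1}$ graphs $F_{\mathcal N}$ exhaust the spanning tight graphs, by Proposition 3.1. So it suffices to show that every equilibrium is full.

*Step 1: if $G(p)$ is spanning, then $pT^{-1}>0$.* Normalize $\sum_jp_j=1$. Then $p$ lies in the polytope

$$Q=\Big\{p'\ge0:\ \sum_jp'_j=1,\quad u_{ij}p'_l\ge u_{il}p'_j\ \text{ for all }(i,j)\in G(p)\text{ and all }l\Big\}.$$

Since $G(p)$ is spanning and $U>0$, every $p'\in Q$ is positive and has $G(p')\supseteq G(p)$. If $G(p')$ is disconnected, we can multiply the prices in one component by $1\pm\varepsilon$, renormalize, and remain in $Q$. So every vertex of $Q$ has a connected tight graph.

That graph is some $F_{\mathcal N}$, and it determines the prices up to scale. Hence each vertex is the price vector of a full equilibrium with a connected forest. The claim follows by convexity.

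*Step 2.* Take any equilibrium $(p,\tilde q,w,X)$, scaled so that $\sum_iW_i=1$. Let $\hat p$ be the Fisher prices for the earning classes, with budgets $W_i$ and supplies $q=T^{-1}Y$. Every good is sold in that market, so $\hat w=\hat pT^{-1}>0$ by Step 1.

Let $\rho_i$ be the bang per buck of class $i$ at $p$, divided by that at $\hat p$. A good that $i$ buys at $p$ has $\hat p_j\ge\rho_ip_j$. A good that $i$ buys at $\hat p$ has $p_j\ge\hat p_j/\rho_i$. Summing over the purchases gives

$$\hat p\tilde q+pq\ \ge\ \sum_iW_i(\rho_i+1/\rho_i)\ \ge\ 2.$$

But $pq=wY=1$ and $\hat p\tilde q=\hat wT\tilde q\le\hat wY=\hat pq=1$. So equality holds, and $\hat w>0$ forces $T\tilde q=Y$. Thus $\tilde q=q>0$ and $G(p)$ is spanning. Step 1 gives $w>0$. ∎

**Theorem 4.4.** *Let $m\ge2$. An economy in general position with $m$ classes and $m$ goods has at most $D_{m-1}$ full equilibria. At most $d_{m,r}$ of them have a Fisher forest with $m-r$ components. On a nonempty open set of economies, all these bounds are attained, the equilibria have pairwise nonproportional wage vectors, and there are no other equilibria.*

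*Proof.* Combine Propositions 3.2, 4.2 and 4.3 with the count of nested families. Different tight graphs require nonproportional prices, and hence nonproportional wages. ∎

Both $\delta$ and $\lambda$ may be taken as small as desired. So the maximum occurs arbitrarily close to an exchange economy in which all classes have the same tastes.

### 4.3 Illustration

For three classes the maximum is attained with small integers. Take

$$T=\begin{bmatrix}2&1&1\\1&2&1\\1&1&2\end{bmatrix},\qquad Y=\begin{bmatrix}4\\4\\4\end{bmatrix},\qquad U=\begin{bmatrix}4&3&3\\3&4&3\\3&3&4\end{bmatrix}.$$

A full equilibrium has $q=\mathbf 1$ and $W_i=4p_i-\sum_jp_j$. Each class buys its own good, and the table lists the other purchases. Permuting the classes gives $D_2=13$ equilibria.

| Prices | Incomes | Other purchases | Number |
|---|---|---|---|
| $(1,1,1)$ | $(1,1,1)$ | none | 1 |
| $(8,6,7)$ | $(11,3,7)$ | class 1 spends 3 on good 2 | 6 |
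| $(4,3,3)$ | $(6,2,2)$ | class 1 spends 1 on each of goods 2 and 3 | 3 |
| $(4,4,3)$ | $(5,5,1)$ | classes 1 and 2 each spend 1 on good 3 | 3 |

They correspond to the interior, the six edges and the six vertices of a hexagon.

The restriction to full equilibria in the upper bound is necessary. Change $U$ to have diagonal entries $8$ and other entries $5$. The prices $(1,1,1)$, $(16,10,13)$ and $(8,5,5)$ give ten full equilibria after permutation. Nine more come from

$$w=(1,1,0),\quad q=(\tfrac43,\tfrac43,0)^\top\qquad\text{and}\qquad w=(3,2,0),\quad q=(\tfrac87,\tfrac87,\tfrac47)^\top.$$

In both, classes 1 and 2 buy their own goods, and in the second, class 1 also buys good 3. All nineteen are obtained from nonsingular linear systems and satisfy their remaining inequalities strictly, so they survive perturbation.

## 5 Inequality and Stability in the Ring Economy

### 5.1 The spread of wages

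**Proposition 5.1.** *Let $\varepsilon>0$ and take $\lambda<\lambda^*$ sufficiently close to $\lambda^*$. The ring economy has an equilibrium with equal wages. For every class, it also has an equilibrium with a connected Fisher forest in which that class earns less than $\varepsilon$ times the average wage.*

*Proof.* The empty family gives $p=w=\mathbf 1$.

By the definition of $\lambda^*$, some coordinate of some vector $p^{\mathcal N}+\lambda^*Lp^{\mathcal N}$ is zero. Step 1 of Proposition 4.3 writes $p^{\mathcal N}$ as a nonnegative combination of equilibrium prices with connected forests. That coordinate is nonnegative at each of them, so it vanishes at one.

In that equilibrium the corresponding wage tends to zero as $\lambda\uparrow\lambda^*$, while by (4) the total wage does not depend on $\lambda$. Rotating $\mathbb Z_m$ gives the claim for every class. ∎

### 5.2 The tatonnement

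The tatonnement of [5] starts from prices, solves the production program for $(q,w)$, and takes the resulting Fisher prices as the next state. Deshpande and Sohoni observe that it is unlikely to reach equilibria with disconnected forests. In the ring economy this observation has an exact form.

**Proposition 5.2.** *Consider the tatonnement of the ring economy, with prices normalized to sum to one. Each of the $\binom{2m-2}{m-1}$ equilibria with a connected forest is reached in one price update from all nearby prices. Every other equilibrium is unstable.*

*Proof.* Let $p^*$ be an equilibrium price vector. A component of its forest contains class $i$ exactly when it contains good $i$, so we regard components as subsets $C\subseteq\mathbb Z_m$. Write $v(C)=\sum_{i\in C}v_i$.

For $p$ near $p^*$, the production program has the unique solution $q=\mathbf 1$, $w=p+\lambda Lp$. The next prices are

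$$p'_j=p^*_j\,\frac{w(C)}{p^*(C)}\qquad(j\in C).\tag{6}$$

Indeed, these prices balance the money in each component, and the spending on the forest and the strict bang-per-buck inequalities keep their signs. If the forest is connected, then $p'=p^*$. There are $d_{m,m-1}=\binom{2m-2}{m-1}$ such forests.

Otherwise, let $v_C$ equal $p^*$ on $C$ and zero elsewhere. The linear map (6) preserves the span of the $v_C$. It acts there as $\mathrm{Id}+\lambda B$, where

$$B_{CC'}=(Lv_{C'})(C)/p^*(C).$$

Some edge of the cycle leaves each $C$, so $B_{CC}>0$. Hence $B$ has an eigenvalue $\mu$ with positive real part, and $|1+\lambda\mu|>1$. The map (6) conserves total price, so the corresponding eigenvector has total zero and respects the normalization. Thus $p^*$ is unstable. ∎

In particular, the equal-wage equilibrium of Proposition 5.1 is unstable, and the unequal ones described there are all attracting.

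## 6 General Numbers of Classes and Goods

Let $N(m,n)$ be the largest number of equilibria, full or not, of an economy in general position with $m$ classes and $n$ goods.

**Theorem 6.1.** *There is an absolute constant $C$ such that*

$$\Big(\frac{n}{2m}\Big)^{m-1}\le N(m,n)\le\Big(\frac{Cn}{m}\Big)^{m-1}\qquad\text{for }2\le m\le n,$$

$$\Big(\frac{m}{2n}\Big)^{\lfloor n/2\rfloor}\le N(m,n)\le\Big(\frac{Cm}{n}\Big)^{\lfloor n/2\rfloor}\qquad\text{for }2\le n\le m.$$

*The first lower bound holds even when only full equilibria are counted.*

*Proof.* See Appendix A. ∎

So with a fixed number of classes, the maximum grows as $n^{m-1}$. With a fixed number of goods, it grows as $m^{\lfloor n/2\rfloor}$.

## 7 Conclusion

Technology, labor supply and tastes can leave the wage distribution far from determined, even at a fixed production plan. For square economies in general position in which every class earns, the Delannoy number measures the worst case exactly. In the ring economy, exponentially many of these distributions attract the tatonnement, so the starting prices can decide which class is poor. An analysis of the consumer choice game in such an economy must specify how the market selects among them.

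We have not determined $N(m,n)$ exactly. Section 4.3 shows that $N(3,3)\ge19$, so zero wages change the answer already for three classes. It would also be useful to know the largest number of full equilibria for the triangular technologies that model skill hierarchies in [5].

***Keywords:*** wages, closed economies, Fisher markets, multiple equilibria, Delannoy numbers, cyclohedron, tatonnement

## References

[1] A. Bogomolnaia, H. Moulin, F. Sandomirskiy and E. Yanovskaya. Dividing bads under additive utilities. *Social Choice and Welfare* 52, 2019.

[2] S. Brânzei and F. Sandomirskiy. Algorithms for competitive division of chores. *Mathematics of Operations Research* 49, 2024.

[3] B. Codenotti, A. Saberi, K. Varadarajan and Y. Ye. Leontief economies encode nonzero sum two-player games. *SODA*, 2006.

[4] G. Debreu. Economies with a finite set of equilibria. *Econometrica* 38, 1970.

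[5] S. Deshpande and M. Sohoni. Wages and utilities in a closed economy. arXiv:2109.09248.

[6] S. Devadoss. A realization of graph associahedra. *Discrete Mathematics* 309, 2009.

[7] M. Develin and B. Sturmfels. Tropical convexity. *Documenta Mathematica* 9, 2004.

[8] R. Ehrenborg, G. Hetyei and M. Readdy. Simion's type B associahedron is a pulling triangulation of the Legendre polytope. arXiv:1607.06061.

[9] E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics* 30, 1959.

[10] K. Fukuda and C. Weibel. On f-vectors of Minkowski additions of convex polytopes. arXiv:math/0510470.

[11] D. Gale. The linear exchange model. *Journal of Mathematical Economics* 3, 1976.

[12] C. Ickstadt, T. Theobald and B. von Stengel. Equilibrium numbers in non-square bimatrix games. arXiv:2609.24878.

[13] T. Kehoe. Multiplicity of equilibria and comparative statics. *Quarterly Journal of Economics* 100, 1985.

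[14] H. Keiding. On the maximal number of Nash equilibria in an $n\times n$ bimatrix game. *Games and Economic Behavior* 21, 1997.

[15] R. McKelvey and A. McLennan. The maximal number of regular totally mixed Nash equilibria. *Journal of Economic Theory* 72, 1997.

[16] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the AMS* 15, 1964.

[17] A. Postnikov. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009.

[18] R. Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Computational Geometry* 5, 1995.

[19] R. Simion. A type-B associahedron. *Advances in Applied Mathematics* 30, 2003.

[20] A. A. Toda and K. J. Walsh. Recent advances on uniqueness of competitive equilibrium. arXiv:2402.00998.

[21] B. von Stengel. New maximal numbers of equilibria in bimatrix games. *Discrete & Computational Geometry* 21, 1999.

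## A Section 6 details

### A.1 The upper bounds

We use two known facts.

- A subset of $\mathbb R^v$ defined by polynomial equations of degree at most two has at most $2\cdot3^{v-1}$ connected components [16].
- A simple $d$-polytope has at most $2^{d+1}$ times as many nonempty faces as it has faces of codimension $\lfloor d/2\rfloor$. This is Seidel's argument [18]: each vertex lies on $2^d$ faces and, for a generic linear function, is the highest or lowest vertex of a face of dimension $\lceil d/2\rceil$.

**Lemma A.1.** *For all $m,n\ge1$, we have $N(m,n)\le1728^m\binom{n+m-1}{m-1}$.*

*Proof.* Consider the $(2m-1)$-dimensional polytope

$$\Pi=\Big\{(w,\beta)\ge0:\ \sum_iw_i=1,\quad u_{ij}\beta_i\le(wT)_j\ \text{ for all }i,j\Big\}.$$

Suppose $z$ coordinates vanish at a point of $\Pi$. Its coordinates then generate a field of transcendence degree at most $2m-1-z$ over $\mathbb Q(T)$. A tight pair $(i,j)$ has $\beta_i>0$, so $u_{ij}$ lies in this field. Hence at most $2m-1$ inequalities are tight in all, and $\Pi$ is simple.

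A face of codimension $m-1$ is specified by its vanishing coordinates, for which there are at most $4^m$ choices, and by a set $E$ of at most $m-1$ tight pairs. As with trees in a triangulation of a product of simplices [17], such a set is determined by its degrees at the classes and goods.

To see this, suppose that $E'$ is tight elsewhere and has the same degrees. At a point where $E$ is tight,

$$\prod_{E'}u_{ij}\le\prod_{E'}\frac{(wT)_j}{\beta_i}=\prod_E\frac{(wT)_j}{\beta_i}=\prod_Eu_{ij}.$$

The reverse inequality holds by symmetry, and general position gives $E=E'$.

There are at most $4^m$ degree vectors on the classes and $\binom{n+m-1}{m-1}$ on the goods. By Seidel's bound, $\Pi$ has at most $64^m\binom{n+m-1}{m-1}$ nonempty faces.

An equilibrium gives a point of $\Pi$, with $\beta_i=1/bb_i$. The smallest face containing this point determines $I$ and, by Lemma 2.2(b), also $F$. Moreover, $|F|\le2m-1$.

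For fixed $(I,F)$, consider the normalization, the labor and budget equations of the classes in $I$, and the equations $u_{ij}(wT)_l=u_{il}(wT)_j$ for $(i,j),(i,l)\in F$. They have degree at most two in the fewer than $3m$ unknowns $(w_I,X_F)$.

By Lemma 2.2, all other equilibrium conditions are strict inequalities. So every real solution near an equilibrium is itself an equilibrium. Since there are finitely many equilibria, each is an isolated solution. Milnor's bound allows at most $27^m$ of them for each $(I,F)$. ∎

For $2\le m\le n$ we have $\binom{n+m-1}{m-1}\le(4en/m)^{m-1}$ and $m\le2(m-1)$. This gives the first upper bound.

For $2\le n\le m$, put $h=\lfloor n/2\rfloor$. In general position, $\{q\ge0:Tq\le Y\}$ is a simple $n$-polytope. By Lemma 2.2(a), the smallest face containing the production of an equilibrium determines $I$, and $|I|\le n$. Seidel's bound leaves at most $2^{n+1}\binom{m+n}{h}$ possible sets $I$.

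The equilibria with earning set $I$ remain distinct equilibria when the other classes are deleted. By Lemma A.1, there are at most $1728^n4^n$ of them. Since $n\le3h$ and $\binom{m+n}{h}\le(6em/n)^h$, the second upper bound follows.

### A.2 The lower bound with many goods

Let $2\le m\le n$ and $s=\lfloor(n-1)/(m-1)\rfloor$. Number the classes $0,\dots,m-1$, put $Y=\mathbf 1$, and let $\varepsilon>0$ be small.

- Good $0$ needs one unit of labor $0$ and $\varepsilon$ units of every other labor.
- For $1\le i<m$ and $1\le r\le s$, good $(i,r)$ needs one unit of labor $i$ and $\varepsilon r$ units of labor $0$.
- Any remaining good needs one unit of every labor.

Class $0$ has utility $1$ for good $0$. Class $i\ge1$ has utility $v_r$ for good $(i,r)$, where

$$v_1=1,\qquad \frac{v_{r+1}}{v_r}=\frac{r+\frac12+\varepsilon(r+1)}{r+\frac12+\varepsilon r}.$$

All other utilities equal a small positive number, chosen after $\varepsilon$.

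Normalize $w_0=1$, so that good $(i,r)$ costs $w_i+\varepsilon r$. Class $i$ gets more bang per buck from $(i,r+1)$ than from $(i,r)$ exactly when $w_i>r+\frac12$, and is indifferent at equality.

Fix $z\in\{1,\frac32,2,\dots,s\}^{m-1}$. Let class $0$ buy good $0$. Let class $i$ buy good $(i,z_i)$ if $z_i$ is an integer, and both goods $(i,z_i\pm\frac12)$ otherwise. Write $Q_i$ for its total purchase and $\bar r_i$ for the quantity-weighted mean of $r$ in that purchase. Impose

$$q_0+\varepsilon\sum_{i\ge1}\bar r_iQ_i=1,\qquad Q_i+\varepsilon q_0=1,\qquad \bar r_iQ_i=w_iq_0.\tag{7}$$

Impose also $\bar r_i=z_i$ when $z_i$ is an integer, and $w_i=z_i$ otherwise. The first two equations in (7) clear the labor markets. Given the second, the third is equivalent to the budget equation $(w_i+\varepsilon\bar r_i)Q_i=w_i$. The budget of class $0$ then follows from conservation of money.

At $\varepsilon=0$ this system has the solution $q_0=Q_i=1$, $w_i=\bar r_i=z_i$, with nonsingular Jacobian. For small $\varepsilon>0$ it therefore has a nonsingular solution with $q_0,Q_i>0$, $|w_i-z_i|<\frac12$ and $|\bar r_i-z_i|<\frac12$. All prescribed purchases are then positive. Once the remaining utilities are small enough, every other purchase is strictly inferior. So each $z$ gives a full equilibrium, and these have different Fisher forests.

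For fixed $\varepsilon>0$, consider the labor equations, the budgets of classes $1,\dots,m-1$, and the indifference equations. They are obtained from the system above by smooth invertible changes of variables and equations, so their Jacobian is nonsingular too. All the equilibria therefore persist in nearby economies, including economies in general position. Their number is

$$(2s-1)^{m-1}\ge s^{m-1}\ge(n/2m)^{m-1}.$$

### A.3 The lower bound with many classes

This construction adapts the labeled-polytope method for games [21]. Let $2\le n\le m$, $h=\lfloor n/2\rfloor$ and $s=\lfloor m/h\rfloor\ge2$. Form $h$ blocks, each with two goods and $s$ classes, and put $Y=\mathbf 1$.

Choose $0<\theta_1<\dots<\theta_s<\pi/2$. Class $r$ of a block has the labor constraint

$$q'\cos\theta_r+q''\sin\theta_r\le1$$

on the two goods of that block. Its *favorite* is the first of these goods if $r$ is odd, and the second if $r$ is even. Give any remaining class a zero row, and leave any remaining good unproduced.

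The boundary lines in a block are tangent to the unit circle. Two consecutive lines meet at a positive point where the other constraints are slack. So choosing a consecutive pair in every block gives a production plan with exactly $2h$ fully employed classes, whose favorites are exactly the $2h$ goods produced. These $(s-1)^h$ plans persist when $T$ and $Y$ are perturbed to have positive, algebraically independent entries.

In each plan, give every chosen class the whole output of its favorite. The matrix (1) is then positive and stochastic. Its stationary vector gives positive incomes to the chosen classes and balances their budgets. Give the other classes zero wages. All prices $p=wT$ are positive.

Finally, choose $U$ so that the whole economy is in general position, with utilities near $1$ for favorites and small enough elsewhere that every favorite has the best bang per buck in all these plans. Each plan is now an equilibrium, and their earning sets are distinct. Since $s-1\ge s/2\ge m/(2n)$, there are at least $(m/2n)^h$ of them. This completes the proof of Theorem 6.1. ∎
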